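\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{define}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\av}[2]{\langle #1,#2\rangle}

\title{Characterization of Incentive Compatible Feedback Control\\ for an Ex-Ante Constrained Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An advertising platform does not know the distribution of an advertiser's values. It meets her budget and return-on-investment (ROI) constraints by feedback: it watches her account, which lists her spend and the reported values delivered, and retunes the allocation and payment rules. We ask which ways of retuning are incentive compatible (IC). We study one player with linear multi-dimensional values of unrestricted positive range and any number of linear ex-ante constraints. The platform may use any continuous interim rules that react to the scale of values, and varies them in a Lipschitz way. We prove that if it reacts only to the constraints, IC forces {\em auto-bidding in a fixed auction}: bids are linear in the values, the auction is truthful and is the same for all distributions, and the only other available control is uniform throttling. The same holds if it reacts to the whole account, provided the objective and the non-budget constraints weigh the values in linearly independent ways. For a platform that reacts only to a budget, multiplicative pacing is the only individually rational IC method. When throttling is not used, we obtain a similar exact characterization for ROI constraints.
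\end{abstract}

\section{Introduction}

An advertiser on an online platform states a goal and a few constraints for a whole campaign. A controller then monitors her account and adjusts the way she is treated until the constraints are met. There are many things it could adjust. It could scale her bids, discard her low bids, move her reserve price, add a boost to her score, treat slots differently, or let her skip auctions at random. Much of the industry has settled on one architecture, called auto-bidding: the auction stays fixed, and the controller tunes the weights with which her values are combined into a bid. It is natural to ask whether incentives force this architecture.

Ni and Tang \cite{NT} gave an answer when the type distribution is known. They showed that an IC rule for a player with one ex-ante constraint maximizes a linear combination of her utility and her constraint against some menu of prices. That menu may depend on the distribution in any way, so the result does not distinguish between the controls listed above. For one slot and a budget, every continuous nondecreasing allocation rule qualifies once it has suitable payments. The differences appear when the distribution is private. The platform then tunes its rule to the {\em reports}, and the player can misreport in order to move the rule itself.

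In this paper we characterize IC in that setting. We do not restrict the platform to any parametric family of rules. We restrict what it observes, and we assume that its rules are continuous, react to the scale of values, and vary in a Lipschitz way. Our main result, in Section~\ref{sec:fixed}, is that the allocation rule used under distribution $\rho$ must be
\[
 x_\rho(v_1,\dots,v_k)=\tau_\rho\, X(\lambda_{\rho,1}v_1+\dots+\lambda_{\rho,k}v_k),
\]
where $v_1,\dots,v_k$ are the player's value vectors, $\tau_\rho$ is a throttling factor, and $X$ is a truthful auction that does not depend on $\rho$. This holds for every player in our model if the platform reacts only to her constraints. If it reacts to her whole account, this holds under a linear independence condition on her objective and constraints. So out of an infinite-dimensional space of possible adjustments, at most $k+1$ survive. Section~\ref{sec:payment} determines expected payments and bid weights when the platform reacts only to the constraints. It gives an if and only if characterization for a budget (with individual rationality), and for ROI-type constraints when the platform does not throttle. Section~\ref{sec:limits} shows that the throttling factor, the independence condition and the limit on what is observed are all needed.

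\section{Related works}

The closest works are \cite{NT} and the earlier characterization for budgets by Balseiro, Kim, Mahdian and Mirrokni \cite{BKMM20}. The latter authors also compare several budget management methods \cite{BKMM17}. In these papers the platform knows the distribution. The optimality of linear bids in a fixed truthful auction is due to Aggarwal, Badanidiyuru and Mehta \cite{ABM}; see also \cite{BCHIL}, and \cite{BG,Field} for controllers that find the weights. The sufficiency half of our Theorem~\ref{thm:iff} is their duality argument. Our contribution is necessity: to our knowledge, the fixed auction has been assumed in this literature, and has not been derived.

Manipulation of a mechanism through the reported distribution is studied by Tang and Zeng \cite{TZ}, and for five particular budget control methods by Chen et al.\ \cite{Chen}. We use their notion of a deviation. Other papers design or characterize truthful mechanisms for private budgets or ROI targets \cite{Xing,LXZ,LSW,Zhuang}, or study multiplicative pacing in general mechanisms \cite{AK}. A different source of manipulation is the reaction of {\em competing} auto-bidders \cite{AMP,LT}. Like Ni and Tang, we hold the rest of the market fixed.

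Some of our tools have known origins. Lemma~\ref{lem:tax} is a taxation principle in the style of Rochet \cite{Rochet} and \cite{NT}. It uses deviations that the designer cannot detect, as in \cite{JS,Rahman}. Our feedback conditions are similar in spirit to the informational conditions that single out the Walrasian rule \cite{Jordan,Nagahisa}. Proposition~\ref{prop:roi} withholds allocation in place of a payment, an idea we take from Cole, Gkatzelis and Goel \cite{CGG}.

\section{Model}

We fix one player and describe everything else by interim rules. In each round there are $D$ slots, and her outcome lies in a compact set $Q\subseteq\R^D_{\ge0}$. She measures outcomes by $k$ private metrics, such as conversions and sales. Let $\Omega=\R^D_{>0}$. Her type is $v=(v_1,\dots,v_k)\in V=\Omega^k$, and outcome $q$ contributes $v_i\cdot q$ to metric $i$. For $\lambda\in\R^k$ we write $\lambda v=\sum_i\lambda_iv_i\in\R^D$. For $b\in\Omega$ we write $\bar b=(b,\dots,b)\in V$.

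Her type distribution $\rho$ is private. It lies in the set $\cP$ of Borel probability measures on $V$ with full support and finite mean. We write $\av{f}{\rho}$ for the expectation of $f(v)$ under $v\sim\rho$.

A {\em rule} is a pair of continuous maps $x:V\to Q$ and $p:V\to\R$ with $|p(v)|/(1+|v|)$ bounded. Its {\em account function} is
\[
 A(v)=\big(v_1\cdot x(v),\dots,v_k\cdot x(v),\,p(v)\big)\in\R^{k+1}.
\]
A {\em mechanism} assigns a rule $(x_\mu,p_\mu)$, with account function $A_\mu$, to every distribution of reports $\mu\in\cP$. The resulting {\em account} is $a_\mu=\av{A_\mu}{\mu}=(y_\mu,P_\mu)$. It consists of the $k$ reported totals and the spend, and nothing else. For $e\in\R^{k+1}$, $e_P$ denotes the last coordinate.

A {\em strategy} of a player with distribution $\rho$ is a joint law of a type $v\sim\rho$ and a report $v'$ whose law $\mu$ lies in $\cP$. It gives her the {\em true account}
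\[
 z=\E\big[\big(v_1\cdot x_\mu(v'),\dots,v_k\cdot x_\mu(v'),\,p_\mu(v')\big)\big].
\]
The player model is public. It consists of $c\in\{0,1\}$, vectors $\alpha^0,\dots,\alpha^m\in\R^k_{\ge0}$ with $\alpha^0\neq0$, and constants $C_1,\dots,C_m$. Put $g^0=(\alpha^0,-c)$ and $g^j=(\alpha^j,-1)$ for $j\ge1$. Her utility is $g^0\cdot z$, and $z$ is {\em feasible} if $g^j\cdot z\ge C_j$ for $j=1,\dots,m$. A constraint with $\alpha^j=0$ is a {\em budget}, of size $B=-C_j$. Writing $z=(y,P)$, examples are:
\begin{itemize}
 \item maximize $y-P$, or $y$, subject to the budget $P\le B$;
 \item maximize $y$ subject to the ROI constraint $y\ge P$ (the target is absorbed in the unit of value), with or without a budget;
 \item maximize sales $y_1$ subject to a cost-per-conversion constraint $y_2\ge P$.
\end{itemize}

\begin{define}
A mechanism is {\em incentive compatible} if for every $\rho\in\cP$ the account $a_\rho$ is feasible, and no strategy gives a feasible true account $z$ with $g^0\cdot z>g^0\cdot a_\rho$.
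\end{define}

The next definition says what the platform reacts to.

\begin{define}
A mechanism has {\em account feedback} if, for all $\rho,\mu\in\cP$, it gives $\mu$ the same rule as $\rho$ whenever $\av{A_\rho}{\mu}=a_\rho$. It has {\em constraint feedback} if it does so whenever $\av{A_\rho}{\mu}$ is feasible and meets with equality every constraint that binds at $a_\rho$.
\end{define}

Constraint feedback implies account feedback. To interpret the conditions, take a controller with any internal state, which updates that state from the average account and has a unique rule at rest for each report distribution. If the reports change but the account does not, the controller stays at rest. So it has account feedback. It has constraint feedback if it moves only when a constraint is violated or a binding one becomes slack.

\begin{define}
A rule is {\em responsive} if $x(tv)\ne x(v)$ for some $t>0$ and $v\in V$. Let $(\rho_t)_{t\in[0,1]}$ be a path in $\cP$, with rules $(x_t,p_t)$ and accounts $a_t$. The path is {\em regular} if all these rules are responsive, $a_t$ is Lipschitz in $t$, and $(x_t(v),p_t(v))$ is Lipschitz in $t$ uniformly on compact sets of $v$. A mechanism is {\em regular} if every segment $\rho_t=(1-t)\rho_0+t\rho_1$ is a regular path.
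\end{define}

For $D=k=1$, responsive just means that $x$ is not constant. We do not assume differentiability in $v$.

Finally, a {\em truthful auction} is a pair $X=\nabla H$, $\pi(b)=b\cdot X(b)-H(b)$, where $H:\Omega\to\R$ is convex and continuously differentiable with bounded nonnegative gradient. Thus
\begin{equation}\label{eq:truthful}
 b\cdot X(b')-\pi(b')\le H(b),\quad\text{with equality only if }X(b')=X(b).
\end{equation}
Since $H$ is Lipschitz, it has a limit $H(0)$ at the origin.

Ordinary auto-bidders fit these definitions. For example, let $D=k=1$ and $H(b)=b-\log(1+b)$, and use the rule $(X(\lambda v),\pi(\lambda v))$. Each of the equations $P=B$ and $y=P$ has a unique root $\lambda>0$, and the root is simple. So it is continuously differentiable along segments. The usual multiplier is the minimum of the roots that belong to the player's constraints, capped at $1$ for a utility maximizer. This gives a regular mechanism with constraint feedback.

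\section{Auto-bidding in a fixed auction}\label{sec:fixed}

\begin{theorem}\label{thm:main}
Consider an incentive compatible mechanism with account feedback and a regular path $(\rho_t)$. Suppose at least one of the following holds:
\begin{enumerate}
 \item[(i)] the mechanism has constraint feedback;
 \item[(ii)] the vectors $\alpha^j$ of the objective and of the non-budget constraints are linearly independent;
 \item[(iii)] the spend $P_t$ is constant along the path.
\end{enumerate}
Then $X(b)=x_0(\bar b)$ is the allocation of a truthful auction, and there are Lipschitz functions $\tau_t>0$ and $\lambda_t\in\R^k_{\ge0}\setminus\{0\}$ such that
\[
 x_t(v)=\tau_t\,X(\lambda_tv)\qquad\text{for all }t\in[0,1],\ v\in V.
\]
In particular, if the mechanism is regular and (i) or (ii) holds, one auction $X$ serves all $\rho\in\cP$.
\end{theorem}

The weights $\lambda_t$ and the factor $\tau_t$ are common to all slots. So under these hypotheses a smoothed reserve price, an additive boost, a nonlinear bid transformation or a slot-specific multiplier cannot be tuned by feedback, unless its effect happens to equal a reweighting and a throttle.

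The idea of the proof is as follows. The platform cannot tell apart the many distributions that produce the same account, and each of them can steer the rule slightly in either direction. The first-order gain must vanish for all of them at once. This makes the time derivative of the auction's utility function $H$ an affine function of the account entries. These entries are in turn combinations of $1$, $H$ and $b\cdot\nabla H$. So $H$ solves a transport equation, whose solutions only rescale $H$ and its argument and add a constant.

Throughout this section the mechanism is IC and has account feedback. The first two lemmas concern one distribution $\rho$, whose subscript we drop.

\begin{lemma}\label{lem:tax}
There are $\omega\in\R^k_{\ge0}$ with $\sum_i\omega_i=1$, $\beta\in\R^{k+1}$ and a truthful auction $(X,\pi)$ such that $x(v)=X(\omega v)$ and $\pi(\omega v)=\beta\cdot A(v)$ for all $v\in V$.
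\end{lemma}

\begin{proof}
Let $L$ be the linear span of the vectors $A(v)-a$, and define $\Delta(v,v')\in\R^k$ by
\[
 \Delta_i(v,v')=v_i\cdot(x(v')-x(v)).
\]
Let $Z\subseteq\R^k\times L\times L$ be the convex hull of the points $(\Delta(v,v'),A(v)-a,A(v')-a)$.

We claim that $Z$ misses $\R^k_{>0}\times\{0\}\times\{0\}$. A common point would be the mean under a finitely supported law of $(v,v')$. Mix this law equally with truthful reporting under $\rho$. Both marginals of the mixture lie in $\cP$ and give $A$ the mean $a$, so both receive the rule $(x,p)$. A player whose distribution is the first marginal then raises every metric at unchanged spend, contrary to IC.

By separation there is a nonzero $(\omega,\beta,\beta')\in\R^k_{\ge0}\times L\times L$ with
\[
 \omega\cdot\Delta(v,v')+\beta\cdot(A(v)-a)+\beta'\cdot(A(v')-a)\le0\qquad\text{for all }v,v'.
\]
Taking $v'=v$, the continuous function $(\beta+\beta')\cdot(A-a)$ is nonpositive. It has mean zero under $\rho$, which has full support, so it vanishes and $\beta'=-\beta$. Hence
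\begin{equation}\label{eq:tax}
 \omega v\cdot x(v')-\beta\cdot A(v')\le\omega v\cdot x(v)-\beta\cdot A(v).
\end{equation}
If $\omega=0$, then $\beta\cdot A$ is constant, so $\beta\perp L$ and $\beta=0$, a contradiction. We can therefore normalize $\sum_i\omega_i=1$.

Let $H(b)=\sup_{v'}[b\cdot x(v')-\beta\cdot A(v')]$. By (\ref{eq:tax}), $H$ is finite and convex on $\Omega$, the supremum for $b=\omega v$ is attained at $v$, and $x(v)$ is a subgradient at $\omega v$. As $b\mapsto x(\bar b)$ is a continuous selection of subgradients, $H$ is continuously differentiable. Both identities follow.
\end{proof}

Split the segment from $v$ to $v'$ into $M$ equal steps and add up $\Delta$ over the steps. By summation by parts, as $M\to\infty$ the sum tends to the vector $J(v,v')$ with coordinates
\[
 J_i(v,v')=v_i'\cdot x(v')-v_i\cdot x(v)-\int_0^1(v_i'-v_i)\cdot x(v+t(v'-v))\,dt .
\]
Note that $J(v',v)=-J(v,v')$. Lemma~\ref{lem:tax} gives
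\begin{equation}\label{eq:J}
 \omega\cdot J(v,v')=\pi(\omega v')-\pi(\omega v)=\beta\cdot(A(v')-A(v)).
\end{equation}
We call $J(v,v')+J(v',v'')+J(v'',v)$ a {\em triangle sum}.

\begin{lemma}\label{lem:indep}
If the rule is responsive, then:
\begin{enumerate}
 \item[(a)] there is a ray from the origin on which $H$ is not affine, and the functions $1$, $H(b)$, $b\cdot X(b)$ are linearly independent;
 \item[(b)] the function $1$ and the coordinates of $A$ are linearly independent, and have the same span as $1$, $H(\omega v)$, $v_1\cdot x(v),\dots,v_k\cdot x(v)$;
 \item[(c)] the triangle sums span $\omega^\perp$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $H$ is affine on every ray, then $H-H(0)$ is homogeneous of degree one. So $X(tb)=X(b)$ and the rule is not responsive. Now suppose $u_0+u_1H(b)+u_2\,b\cdot X(b)\equiv0$ with $(u_1,u_2)\neq0$, and let $h(t)=H(tb)$. If $u_2=0$, then $h$ is constant. Otherwise the equation $u_0+u_1h+u_2th'=0$ gives $h'(t)=h'(1)t^{-1-u_1/u_2}$. Since $h'$ is bounded on $(0,\infty)$, it is constant. In both cases $H$ is affine on every ray, a contradiction.

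For (b) and (c), note that if $\xi\in\R^k$ is not a multiple of $\omega$, then a small change of $v$ can move $\omega v$ and $\xi v$ by any two prescribed small vectors.

(b) Suppose $u_0+u_1H(\omega v)+\xi v\cdot X(\omega v)\equiv0$. Taking $v=\bar b$ and using (a) gives $u_0=u_1=\sum_i\xi_i=0$. If $\xi\neq0$, it is not a multiple of $\omega$, and moving $\xi v$ with $\omega v$ fixed gives $X\equiv0$, which is impossible. So the second list consists of $k+2$ independent functions. They lie in the span of the first list, since $H(\omega v)=\omega v\cdot x(v)-\beta\cdot A(v)$. The first list also has $k+2$ members.

(c) The triangle sums lie in $\omega^\perp$ by (\ref{eq:J}). Suppose $\xi$ is orthogonal to all of them and is not a multiple of $\omega$. The vector field $(\xi_1x,\dots,\xi_kx)$ has zero integral around every triangle in the convex set $V$, so it is the gradient of some $\Phi$. The derivative of $\Phi$ in a direction $u$ is $\xi u\cdot x$. So if $\xi u=0$, then $\Phi(v+u)=\Phi(v)$, and differentiating in $v$ gives $x(v+u)=x(v)$. As $\omega u$ can be any small vector, $X$ is locally constant, hence constant. This contradicts responsiveness.
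\end{proof}

By (b) and continuity, the set $V_0$ of rational points of $V$ contains $w^0,\dots,w^{k+1}$ such that the vectors $A(w^n)-A(w^0)$, $n\ge1$, form a basis of $\R^{k+1}$. We call them {\em base points}.

Now fix a regular path, and let $\omega_t,\beta_t,H_t,X_t,\pi_t,J_t$ be the objects above for $\rho_t$. Thus
\begin{equation}\label{eq:H}
 X_t(b)=x_t(\bar b),\qquad H_t(b)=b\cdot x_t(\bar b)-\beta_t\cdot A_t(\bar b).
\end{equation}

\begin{lemma}\label{lem:lip}
The vectors $\omega_t$ and $\beta_t$ are unique and are Lipschitz in $t$.
\end{lemma}

\begin{proof}
Fix a time $s$, base points for $s$, and $k-1$ triangles whose sums at time $s$ span $\omega_s^\perp$. For every $t$, $\omega_t$ is orthogonal to the time-$t$ sums of these triangles and has coordinate sum $1$. Also $\beta_t\cdot(A_t(w^n)-A_t(w^0))=\omega_t\cdot J_t(w^0,w^n)$ for $n\geq1$. Both square systems have Lipschitz coefficients and are nonsingular at $s$. So their solutions are unique and Lipschitz near $s$. Compactness of $[0,1]$ finishes the proof.
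\end{proof}

Call $s\in(0,1)$ {\em good} if $a_t$, $\beta_t$ and all $(x_t(v),p_t(v))$ with $v\in V_0$ are differentiable at $s$. Almost every time is good. Fix a good $s$, drop the subscript $s$, and denote time derivatives by dots. Define
\[
 G(v)=\omega v\cdot\dot x(v)-\beta\cdot\dot A(v),\qquad v\in V_0 .
\]

Under constraint feedback, let $N$ be the space of $e\in\R^{k+1}$ with $g^j\cdot e=0$ for all constraints $j$ binding at $a$. Otherwise let $N=\{0\}$. In both cases, for $t$ near $s$ and small $e\in N$,
\begin{equation}\label{eq:leaf}
 \mu\in\cP\ \text{ and }\ \av{A_t}{\mu}=a_t+e\quad\Longrightarrow\quad\mu\text{ receives the rule }(x_t,p_t).
\end{equation}
Indeed, constraints that are slack at $a$ stay slack at $a_t$ and at $a_t+e$, and adding $e$ does not affect the others. Under constraint feedback we also have $\dot a\in N$, because $g^j\cdot a_t$ is minimal at $t=s$ for each binding $j$.

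Let $K(v)$ be a Lipschitz constant of $t\mapsto(x_t(v),p_t(v))$. A probability measure $\sigma$ on $V_0$ is {\em rich} if it gives positive mass to every point of $V_0$ and $(1+|v|)(1+K(v))$ is $\sigma$-integrable. Rich measures lie in $\cP$, and by dominated convergence we may differentiate in $t$ under their expectations.

There is a rich $\sigma$ with $\av A\sigma=a$. To see this, note that $a$ is interior to the convex hull of $A(V_0)$. Otherwise some nonzero linear function of $A-a$ would be nonnegative on $V$ with mean zero under $\rho_s$, contrary to Lemma~\ref{lem:indep}(b). So we can mix a little of any rich measure with a suitable finitely supported one.

The next lemma is the first-order condition for a player who can move the rule.

\begin{lemma}\label{lem:foc}
Let $\sigma$ be rich with $\av A\sigma=a+e^0$, where $e^0\in N$ is small. There are $r_0,\dots,r_m\ge0$, equal to zero for budgets and for constraints that are slack at $a$, and a number $\kappa\geq0$, such that $\sum_jr_jg^j=(\omega,-\kappa)$ and
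\begin{align}
 \beta\cdot e&=\kappa e_P\quad\text{for all }e\in N,\label{eq:foc1}\\
 \av G\sigma&=\kappa\dot P-\beta\cdot\dot a.\label{eq:foc2}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{eq:leaf}), a truthful player with distribution $\sigma$ receives $(x,p)$ and has account $a+e^0$. A {\em plan} consists of $\theta\in\R$, $e\in N$ and a finitely supported $\phi:V_0\times V_0\to\R_{\ge0}$ with
\begin{equation}\label{eq:plan}
 \sum_{v,v'}\phi(v,v')\big(A(v')-A(v)\big)=\theta\big(\dot a-\av{\dot A}\sigma\big)+e .
\end{equation}
Given a plan and a small $h>0$, put $t=s+h\theta$. Let mass $h\phi(v,v')$ of type $v$ report $v'$, and let all other mass report truthfully. By (\ref{eq:plan}), the mean of $A_t$ over the reports is $a_t+e^0+he+o(h)$. We cancel the error exactly by further misreports of mass $o(h)$ between base points. For small $h$ every point keeps some truthful mass, so this is a strategy. By (\ref{eq:leaf}) it receives the rule $(x_t,p_t)$. Its true account is $a+e^0+hd+o(h)$, where
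\[
 d_i=\theta\av{v_i\cdot\dot x}\sigma+\sum_{v,v'}\phi(v,v')\Delta_i(v,v')\quad(i\le k),\qquad d_P=\theta\dot P+e_P .
\]
The vectors $d$ of all plans form a convex cone.

Let $I$ consist of $0$ and the binding non-budget constraints. No $d$ has $g^j\cdot d>0$ for all $j\in I$. Otherwise, for small $h$, the strategy would raise utility and satisfy all non-budget constraints. It would satisfy any budget too, since its spend is the truthful spend of its own report distribution. By separation in $\R^I$ there are $r_j\ge0$ for $j\in I$, not all zero, such that $(\xi,-\kappa)=\sum_{j\in I}r_jg^j$ satisfies
\begin{equation}\label{eq:cone}
 (\xi,-\kappa)\cdot d\le0\qquad\text{for every plan.}
\end{equation}
Here $\xi\ge0$ and $\xi\neq0$, because each $\alpha^j$ with $j\in I$ is nonnegative and nonzero.

For $v,v'\in V_0$, a {\em chain} from $v$ to $v'$ is the $\phi$ with weight one on each of $M$ equal steps between them. It contributes $A(v')-A(v)$ to the left side of (\ref{eq:plan}). Its contribution to $(d_1,\dots,d_k)$ tends to $J(v,v')$ as $M\to\infty$.

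Three chains around a triangle form a plan with $\theta=0$ and $e=0$. Using both orientations in (\ref{eq:cone}), we see that $\xi$ is orthogonal to all triangle sums with rational vertices, and by continuity to all triangle sums. By Lemma~\ref{lem:indep}(c) we may rescale $r$ so that $\xi=\omega$.

Finally take any $\theta\in\R$ and $e\in N$. Some nonnegative combination of chains between base points satisfies (\ref{eq:plan}). Letting $M\to\infty$ in (\ref{eq:cone}) and using (\ref{eq:J}), we get
\[
 \theta\av{\omega v\cdot\dot x}\sigma+\beta\cdot\big[\theta(\dot a-\av{\dot A}\sigma)+e\big]-\kappa(\theta\dot P+e_P)\le0 .
\]
The left side is linear in $(\theta,e)$, so it vanishes identically. This gives (\ref{eq:foc1}) and (\ref{eq:foc2}).
\end{proof}

\begin{lemma}\label{lem:affine}
Under any of (i), (ii), (iii), there are $\gamma_0\in\R$ and $\gamma\in\R^{k+1}$ with $G=\gamma_0+\gamma\cdot(A-a)$ on $V_0$. Under (i), $\gamma_0=0$ and $\gamma\perp N$.
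\end{lemma}

\begin{proof}
The number $\kappa$ in Lemma~\ref{lem:foc} may depend on $\sigma$, but the right side of (\ref{eq:foc2}) does not. Under (i) it is zero, by (\ref{eq:foc1}) with $e=\dot a$. Under (ii), the equation $\sum_jr_j\alpha^j=\omega$ determines $r$, and hence $\kappa$. Under (iii), $\dot P=0$.

Fix a rich $\sigma$ with $\av A\sigma=a$. For $v\in V_0$, write $(1,A(v))=\sum_n\eta_n(1,A(w^n))$. The coefficients $\eta_n$ are affine functions of $A(v)$. Adding a small multiple of $\delta_v-\sum_n\eta_n\delta_{w^n}$ to $\sigma$ gives a rich measure with the same mean of $A$, and therefore with the same mean of $G$. So $G(v)=\sum_n\eta_nG(w^n)$, which is the first claim.

Under (i), every small $e^0\in N$ is attained by reweighting the base points. Then (\ref{eq:foc2}) gives $\gamma_0+\gamma\cdot e^0=0$, which is the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
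At a good time, differentiating (\ref{eq:H}) gives
\begin{equation}\label{eq:Hdot}
 \dot H(b)=G(\bar b)-\dot\beta\cdot A(\bar b)\qquad\text{for all rational }b\in\Omega .
\end{equation}
By Lemma~\ref{lem:affine} the right side is an affine function of $A(\bar b)$. By Lemma~\ref{lem:indep}(b), there are therefore numbers $u_0(t),u_1(t),u_2(t)$ such that, for almost every $t$ and all rational $b$,
\begin{equation}\label{eq:pde}
 \dot H_t(b)=u_0(t)+u_1(t)H_t(b)+u_2(t)\,b\cdot X_t(b).
\end{equation}
By Lemma~\ref{lem:indep}(a), near any given time these coefficients are obtained from $\dot H_t$ at three fixed rational bids by inverting a continuous matrix. So they are bounded and measurable.

By (\ref{eq:H}) and Lemma~\ref{lem:lip}, $H_t(b)$ is locally Lipschitz in $(t,b)$, and $X_t(b)$ is jointly continuous. Hence the integrated form of (\ref{eq:pde}) extends to all $b\in\Omega$. It follows that (\ref{eq:pde}) holds for all $b$ at every common Lebesgue point of the coefficients.

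Let $\nu_t=\exp\int_0^tu_1$ and $\zeta_t=\exp\int_0^tu_2$. For fixed $b$, the function $f(t)=H_t(b/\zeta_t)$ is Lipschitz. By joint continuity of $X_t(b)$, the motion of the argument contributes $-u_2(t)(b/\zeta_t)\cdot X_t(b/\zeta_t)$ to its derivative. This cancels the last term of (\ref{eq:pde}), so $f'=u_0+u_1f$ almost everywhere. Therefore $H_t(b/\zeta_t)-\nu_tH_0(b)$ does not depend on $b$. Taking gradients, $X_t(b)=\nu_t\zeta_tX_0(\zeta_tb)$. Since $x_t(v)=X_t(\omega_tv)$, the theorem holds with
\begin{equation}\label{eq:tau}
 \tau_t=\exp\int_0^t(u_1+u_2),\qquad\lambda_t=\zeta_t\omega_t .
\end{equation}
For the last sentence of the theorem, use the segments that start at one fixed distribution.
\end{proof}

\section{Payment identity under constraint feedback}\label{sec:payment}

Theorem~\ref{thm:main} describes the allocation. We now determine the expected payment and the bid weights. We say that a mechanism {\em does not throttle} if $\sup_v|x_\rho(v)|$ is the same for all $\rho$. For one slot, this holds if a high enough value always wins with probability close to one.

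\begin{theorem}\label{thm:iff}
Consider a regular mechanism with constraint feedback whose accounts $a_\rho$ are all feasible, in one of the following settings:
\begin{enumerate}
 \item[(a)] the only constraint is a budget $B>0$, and truthful utility is never negative;
 \item[(b)] there is no budget, $\alpha^1,\dots,\alpha^m$ are linearly independent, and the mechanism does not throttle;
 \item[(c)] $k=1$, the player maximizes $y$ subject to $y\ge P$ and a budget $B>0$, and the mechanism does not throttle.
\end{enumerate}
The mechanism is incentive compatible if and only if there are one truthful auction $(X,\pi)$ and one constant $\kappa\ge0$ with the following property. For every $\rho\in\cP$ there are $\lambda_\rho\ne0$ and $r_0,\dots,r_m\ge0$, with $r_j=0$ for each constraint that is slack at $a_\rho$, such that
\begin{equation}\label{eq:auto}
 (\lambda_\rho,-\kappa)=\sum_{j=0}^mr_jg^j,\qquad x_\rho(v)=X(\lambda_\rho v),\qquad\kappa P_\rho=\av{\pi(\lambda_\rho v)}\rho .
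\end{equation}
In setting (a), one can take $\kappa>0$.
\end{theorem}

When $\kappa>0$, we may replace the auction by the truthful auction $b\mapsto(X(\kappa b),\pi(\kappa b)/\kappa)$. Then the player pays the auction's prices in expectation, and the bid placed for her is
\[
 \frac{r_0\,\alpha^0v+r_1\,\alpha^1v+\dots+r_m\,\alpha^mv}{c\,r_0+r_1+\dots+r_m}.
\]
This is the bidding formula of \cite{ABM}. In setting (a) it is multiplicative pacing. The case $\kappa=0$ occurs only when $c=0$. There the auction is run in a virtual currency, of which the player has a fixed allowance.

We first show that a budget cannot be enforced by throttling.

\begin{lemma}\label{lem:budget}
If the only constraint is a budget and (i) holds, then $\tau_t\equiv1$ in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
At every time, $N$ contains all $e$ with $e_P=0$. Applying (\ref{eq:foc1}) to constant paths shows that only the last coordinate of $\beta_t$ can be nonzero. By Lemma~\ref{lem:affine} the same is true of $\gamma$. So (\ref{eq:Hdot}) makes $\dot H_t(b)$ an affine function of $p_t(\bar b)$. Also $\pi_t(b)$ is a multiple of $p_t(\bar b)$, and it is not constant by Lemma~\ref{lem:indep}(a). Hence $\dot H_t$ is an affine function of $\pi_t=b\cdot X_t-H_t$. Thus $u_1+u_2=0$ in (\ref{eq:tau}).
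\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\textbf{Sufficiency}: Let a strategy under $\rho$ have report law $\mu$ and true account $z$, and put $b'=\lambda_\mu v'$. By (\ref{eq:truthful}) and (\ref{eq:auto}),
\[
 (\lambda_\rho,-\kappa)\cdot z=\E[\lambda_\rho v\cdot X(b')-\pi(b')]\le\av{H(\lambda_\rho v)}\rho=(\lambda_\rho,-\kappa)\cdot a_\rho .
\]
That is, $\sum_jr_j\,g^j\cdot(z-a_\rho)\le0$. Suppose $z$ is feasible and has higher utility than $a_\rho$. Then every term is nonnegative, so equality holds and $r_0=0$. In particular $\kappa=\sum_{j\ge1}r_j>0$. Equality in (\ref{eq:truthful}) gives $X(b')=X(\lambda_\rho v)$ almost surely. So $z$ and $a_\rho$ agree on all metrics and, as $\kappa>0$, on the spend. This is a contradiction.

\textbf{Necessity}: By Theorem~\ref{thm:main} there is one truthful auction $(X,\pi)$ with $x_\rho(v)=X(\lambda_\rho v)$ for all $\rho$. Here $\tau=1$ by Lemma~\ref{lem:budget} in setting (a), and because the mechanism does not throttle in (b) and (c).

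We have $\lambda_\rho=\zeta_\rho\omega_\rho$ and $x_\rho(\bar b)=X(\zeta_\rho b)$, and the last identity determines $\zeta_\rho$. Indeed, if $X(\zeta b)\equiv X(b)$ with $\zeta\ne1$, then each monotone function $t\mapsto b\cdot X(tb)$ is constant, contrary to Lemma~\ref{lem:indep}(a). So by Theorem~\ref{thm:main}, $\zeta_\rho$ is Lipschitz along every segment. Put $\hat\beta_\rho=\zeta_\rho\beta_\rho$ and $S_\rho=\av{\pi(\lambda_\rho v)}\rho$. Since $\pi(\zeta_\rho b)$ and $\zeta_\rho\pi_\rho(b)$ differ by a constant, Lemma~\ref{lem:tax} gives
\begin{equation}\label{eq:S}
 \pi(\lambda_\rho v)=S_\rho+\hat\beta_\rho\cdot(A_\rho(v)-a_\rho).
\end{equation}
Apply Lemma~\ref{lem:foc} to the constant path at $\rho$ and multiply by $\zeta_\rho$. We obtain $\kappa_\rho\geq0$ and multipliers $r_j\geq0$, zero for budgets and slack constraints, with
\begin{equation}\label{eq:local}
 (\lambda_\rho,-\kappa_\rho)=\sum_jr_jg^j,\qquad\hat\beta_\rho\cdot e=\kappa_\rho e_P\ \text{ for }e\in N .
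\end{equation}

{\em Step 1: differential identities.} Consider a segment. The function $\pi(\lambda_tv)=\lambda_tv\cdot x_t(v)-H(\lambda_tv)$ is Lipschitz in $t$, with derivative $\lambda_tv\cdot\dot x_t(v)$ almost everywhere. So $S_t$ is Lipschitz by (\ref{eq:S}), and differentiating (\ref{eq:S}) gives
\[
 \zeta G=(\dot S-\hat\beta\cdot\dot a)+\frac{d\hat\beta}{dt}\cdot(A-a)\qquad\text{on }V_0 .
\]
Compare this with Lemma~\ref{lem:affine}, using Lemma~\ref{lem:indep}(b), (\ref{eq:local}) and $\dot a\in N$. For almost every $t$ we get
\begin{equation}\label{eq:diff}
 \dot S=\kappa_t\dot P,\qquad \frac{d\hat\beta}{dt}\perp N .
\end{equation}

Call $\rho$ {\em free} if no budget binds at $a_\rho$. In all three settings there is $e^*$ with $e^*_P=1$ and $g^j\cdot e^*=0$ for all non-budget constraints. For free $\rho$ we have $e^*\in N$, so $\kappa_\rho=\hat\beta_\rho\cdot e^*$. By (\ref{eq:diff}), $\kappa_t$ and $S_t-\kappa_tP_t$ are constant along any segment of free distributions.

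{\em Step 2: all free $\rho$ share one value $\kappa_\rho=\kappa$.} In setting (b) this follows from Step~1. For (a) and (c) we use two facts.

First, if no constraint binds at $a_\rho$, then $N=\R^{k+1}$. So $\pi(\lambda_\rho v)-\kappa_\rho p_\rho(v)$ is constant by (\ref{eq:S}) and (\ref{eq:local}). As $\pi$ is not constant, $\kappa_\rho=c\,r_0$ is positive. Hence if $c=0$, some constraint always binds.

Second, $H$ and $\pi$ are nondecreasing along rays, with infima $H(0)$ and $-H(0)$. Let $\rho^\epsilon$ be the law of $\epsilon v$, where $v$ has a fixed law in $\cP$. For fixed $\lambda$, the means of $H(\lambda v)$ and $\pi(\lambda v)$ under $\rho^\epsilon$ tend to these infima as $\epsilon\to0$.

In setting (a) with $c=0$, no distribution is free, and we set $\kappa=1$. In setting (a) with $c=1$, nonnegative utility makes $\rho^\epsilon$ free for small $\epsilon$. By the two facts, the rule of any free $\rho$ meets the budget under $\rho^\epsilon$ for all small $\epsilon$. By constraint feedback it is then the rule of $\rho^\epsilon$. So all free distributions have the same rule $(x^*,p^*)$. Since $\lambda_\rho=\kappa_\rho\alpha^0$, they have the same $\kappa>0$.

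In setting (c), $\rho^\epsilon$ is free for small $\epsilon$ because $P\le y$. Every free distribution has $y=P$ by the first fact. Let $\rho_0$ be free, and consider the segment from $\rho_0$ to $\rho^\epsilon$. As $H$ is not constant, for small $\epsilon$ and all $t>0$ we have
\[
 \lambda_0y_t-S_t\le\av{H(\lambda_0v)}{\rho_t}<\av{H(\lambda_0v)}{\rho_0}=\lambda_0y_0-S_0 ,
\]
where the first inequality is (\ref{eq:truthful}). As long as the segment has stayed free, Step~1 turns this into $(\lambda_0-\kappa_0)(P_t-P_0)<0$. By (\ref{eq:local}), $\lambda_0-\kappa_0$ is the multiplier of the objective, so it is nonnegative. Thus $P_t<P_0<B$, and by continuity the whole segment is free. Any two free distributions are joined in this way to a common $\rho^\epsilon$, so they have the same $\kappa$.

{\em Step 3: conclusion.} Along any segment, $\dot P=0$ at almost every time when the budget binds. So (\ref{eq:diff}) gives $\dot S=\kappa\dot P$ almost everywhere, and $S_\rho-\kappa P_\rho$ is constant on $\cP$. We subtract this constant from $\pi$, which gives the last identity of (\ref{eq:auto}).

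For free $\rho$, the first identity of (\ref{eq:auto}) is (\ref{eq:local}). Suppose the budget binds at $a_\rho$. In setting (c), give the objective the multiplier $\lambda_\rho$, the budget $\kappa$, and the ROI constraint $0$. In setting (a), add to (\ref{eq:local}) the budget multiplier $\kappa-\kappa_\rho$. We must check that it is nonnegative. If $c=0$, then $\kappa_\rho=0$. If $c=1$, then $p^*(v)=\pi(\kappa\alpha^0v)/\kappa$. So $\kappa_\rho>\kappa$ would give $\av{p^*}\rho\le S_\rho/\kappa=B$. Then $\rho$ would receive $(x^*,p^*)$ and $\kappa_\rho=\kappa$, a contradiction.
\end{proof}

\section{Limits of the characterization}\label{sec:limits}

Let $D=k=1$ and $Q=[0,1]$. For $s\in[0,1]$ consider the truthful auction
\[
 X^s(b)=\tfrac12\min(b,1)+\tfrac s2\min(b^2,1),\qquad H^s(b)=\int_0^bX^s,\qquad\pi^s(b)=bX^s(b)-H^s(b).
\]
No two of these are related by bid scaling and throttling. Indeed, suppose $X^s(b)\equiv\tau X^{s'}(\lambda b)$. The point where the allocation saturates gives $\lambda=1$, and the coefficients of $b$ and $b^2$ give $\tau=1$ and $s=s'$.

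The value maximizer with an ROI constraint fails condition (ii), since her objective and her constraint use the same metric. For her, throttling can be IC, and a platform that sees the whole account can make the auction depend on her spend.

\begin{proposition}\label{prop:roi}
Let the player maximize $y$ subject to $y\ge P$. There is a regular IC mechanism with constraint feedback whose throttling factor is not constant. There is also a regular IC mechanism with account feedback for which the conclusion of Theorem~\ref{thm:main} fails.
\end{proposition}

\begin{proof}
For the first mechanism let $s(P)=0$, and for the second let $s(P)=P/(1+P)$. Given $\mu$, the ratio $\av{H^{s(P)}}\mu/P$ decreases from $\infty$ to $0$ with negative derivative. Let $P$ be the point where it equals $1$. Put $s=s(P)$, $Y=\av{vX^s(v)}\mu>P$ and $\tau=P/Y$, and use the rule
\[
 x_\mu=\tau X^s,\qquad p_\mu=\frac{\tau}{1-\tau}\,\pi^s .
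\]
Since $\av{\pi^s}\mu=Y-P$, the account is $(P,P)$. The mechanism is regular by the implicit function theorem.

Under a given rule, the account determines the means of $vX^s$ and $H^s$. So the mechanism has account feedback. When $s\equiv0$, the ROI constraint binds under the rule with factor $\tau$ exactly when $\tau=\av{H^0}\mu/\av{vX^0}\mu$. So the first mechanism has constraint feedback.

Let $\rho$ have truthful account $(P,P)$, and let a strategy lead to parameters $P',s',\tau'$. By (\ref{eq:truthful}), its true value satisfies
\[
 y'\le\tau'\av{H^{s'}}\rho+(1-\tau')P' .
\]
If it is feasible, so that $y'\ge P'$, then $P'\le\av{H^{s'}}\rho$. This implies $P'\le P$, and so $y'\le\av{H^{s'}}\rho\le\av{H^s}\rho=P$. Hence both mechanisms are IC.

As all values are scaled from $0$ to $\infty$, $P$ ranges over $(0,\infty)$, so $s$ varies in the second mechanism. In the first, $\tau$ tends to $1/2$ at one end and to $1$ at the other.
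\end{proof}

Finally, reading a single number outside the account can be enough to change the auction.

\begin{proposition}
Let the player maximize $y-P$ subject to $P\le2$, so that (ii) holds. There is a regular IC mechanism that depends on the reports only through the mean of one fixed function, and for which the conclusion of Theorem~\ref{thm:main} fails.
\end{proposition}

\begin{proof}
Given $\mu$, let $s=\min\{1,\av{H^1-H^0}\mu\}$ and use the rule $(X^s,\pi^s+s^2/2)$. This mechanism is regular, its payments are below $2$, and $s$ is not constant. By (\ref{eq:truthful}), a strategy that leads to $s'$ gives a player with distribution $\rho$ utility at most $\av{H^0}\rho+s'\av{H^1-H^0}\rho-s'^2/2$. Truthful reporting attains the maximum of this bound over $s'\in[0,1]$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AK} S. Afiouni and C. Kroer. Pacing equilibria in abstract mechanisms. arXiv:2609.27285, 2026.
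\bibitem{ABM} G. Aggarwal, A. Badanidiyuru and A. Mehta. Autobidding with constraints. WINE 2019.
\bibitem{AMP} Y. Alimohammadi, A. Mehta and A. Perlroth. Incentive compatibility in the auto-bidding world. EC 2023.
\bibitem{BCHIL} M. Babaioff, R. Cole, J. Hartline, N. Immorlica and B. Lucier. Non-quasi-linear agents in quasi-linear mechanisms. ITCS 2021.
\bibitem{Field} S. Balseiro, K. Bhawalkar, Z. Feng, H. Lu, V. Mirrokni, B. Sivan and D. Wang. A field guide for pacing budget and ROS constraints. arXiv:2302.08530, 2023.
\bibitem{BG} S. Balseiro and Y. Gur. Learning in repeated auctions with budgets: Regret minimization and equilibrium. {\em Management Science}, 2019.
\bibitem{BKMM17} S. Balseiro, A. Kim, M. Mahdian and V. Mirrokni. Budget management strategies in repeated auctions. WWW 2017.
\bibitem{BKMM20} S. Balseiro, A. Kim, M. Mahdian and V. Mirrokni. Budget-constrained incentive compatibility for stationary mechanisms. EC 2020.
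\bibitem{Chen} Z. Chen, M. Yang, C. Wang, J. Li, Z. Cai, Y. Ren, Z. Zhu and X. Deng. Budget-constrained auctions with unassured priors: Strategic equivalence and structural properties. arXiv:2203.16816, 2022.
\bibitem{CGG} R. Cole, V. Gkatzelis and G. Goel. Mechanism design for fair division: Allocating divisible items without payments. EC 2013.
\bibitem{JS} M. Jackson and H. Sonnenschein. Overcoming incentive constraints by linking decisions. {\em Econometrica}, 2007.
\bibitem{Jordan} J. Jordan. The competitive allocation process is informationally efficient uniquely. {\em Journal of Economic Theory}, 1982.
\bibitem{LT} J. Li and P. Tang. Vulnerabilities of single-round incentive compatibility in auto-bidding: Theory and evidence from ROI-constrained online advertising markets. arXiv:2210.06107, 2022.
\bibitem{LSW} X. Liu, W. Shen and Z. Wang. Mechanism design via market clearing-prices for value maximizers under budget and RoS constraints. arXiv:2602.19085, 2026.
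\bibitem{LXZ} P. Lu, C. Xu and R. Zhang. Auction design for value maximizers with budget and return-on-spend constraints. arXiv:2307.04302, 2023.
\bibitem{Nagahisa} R. Nagahisa. A local independence condition for characterization of Walrasian allocations rule. {\em Journal of Economic Theory}, 1991.
\bibitem{NT} B. Ni and P. Tang. Characterization of incentive compatibility of an ex-ante constrained player. AAAI 2022.
\bibitem{Rahman} D. Rahman. Detecting profitable deviations. {\em Journal of Mathematical Economics}, 2024.
\bibitem{Rochet} J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. {\em Journal of Mathematical Economics}, 1987.
\bibitem{TZ} P. Tang and Y. Zeng. The price of prior dependence in auctions. EC 2018.
\bibitem{Xing} Y. Xing, Z. Zhang, Z. Zheng, C. Yu, J. Xu, F. Wu and G. Chen. Truthful auctions for automated bidding in online advertising. arXiv:2301.13020, 2023.
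\bibitem{Zhuang} Z. Zhuang, Q. Yu, Y. Wang, K. Wang and Z. Wang. Auction design with ROI-constrained bidders: Truthfulness and revenue maximization. arXiv:2609.16522, 2026.
\end{thebibliography}

\end{document}
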